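# The Value of Rare Disinformation against Followers Who Learn the Leader's Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversaries usually watch a force for a long time before acting against it. We study a leader whose policy selects one of finitely many Markov chains with positive transition probabilities. Each follower observes one component of the leader's state and receives noisy reports of the others. The followers then play an arbitrary finite game. The leader knows his state path in advance and commits to a known scheme that keeps the conditional error rate of every report between $\epsilon$ and $\kappa\epsilon$. The rate $\kappa\epsilon$ is small, so every follower learns the policy. We study the reward that the leader can guarantee against rationalizable play with tolerance $\gamma$, in the limit of a long observation period. There are constants $1<\kappa_0<\kappa_1$, independent of $\epsilon$ and of the game, with the following properties. If $\kappa\le\kappa_0$, distortion is worth nothing, for all but finitely many $\gamma$. If $\kappa\ge\kappa_1$ and the policies are confusable, as any two policies are, then for all but countably many $\gamma$ distortion is worth exactly as much as designing the followers' information from scratch, subject only to their learning the policy. In a coordinated attack game, arbitrarily rare disinformation deters an attack that far more frequent misinformation does not.

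## 1 Introduction

An attack on a military force is usually preceded by a long period of observation. Separate groups watch separate positions, pass on what they see, and work out how the force is being run. When they finally act, each group decides for itself, and most operations succeed only if the others take part. A group must therefore be confident that the force is vulnerable, that the other groups think so too, and so on. A commander who can interfere with their reports would like to know what that ability is worth.

Chang et al. (2019) posed this question for a leader and two followers. They distinguish misinformation, which is accidental, from disinformation, which is deliberate, but they model both by a memoryless channel. With all policies held fixed, they show that the leader's value is a power series in the error probabilities, so a small distortion has a small effect. For a discount factor $\beta$ near one, they prove convergence for error probabilities below $(1-\beta)/(8\beta)$. In that range, fewer than one error per channel is expected in the whole conflict. They also take as given that the followers have already worked out the leader's policy. This leaves open what distortion is worth over a long campaign, and whether deliberate distortion is worth more than accidental distortion.

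In this paper we study the period during which the followers work out the policy, followed by a single engagement. We keep the observation structure of Chang et al. and let the leader vary each report's error rate between a floor $\epsilon$ and a ceiling $\kappa\epsilon$. The ratio $\kappa=1$ is misinformation. The ceiling is so low that every follower identifies the policy with probability exponentially close to one. The leader can neither hide the evidence nor send a reliable message of his own. We show that he can nevertheless obtain, by working on what the followers believe about each other, as much as an unrestricted designer who also has to let them learn the policy.

**Related Literature.** Rubinstein (1989) showed that unreliable messages can prevent coordination through a chain of higher-order doubts. Kajii and Morris (1997) studied what such chains can do when payoffs are known with high probability, and our benchmark is modeled on their elaborations. Mathevet et al. (2020) and Morris et al. (2024) study a designer who chooses the players' information and expects an unfavorable equilibrium. That designer is free to choose the information structure. Our leader faces followers who already hold a long and nearly accurate record.

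Cripps et al. (2008) proved that individual learning leads to approximate common knowledge, in the sense of Monderer and Samet (1989), when signals are finite and independent over time. Frick et al. (2023) found the speed of this process using a contraction of relative entropy. Common learning can fail under particular forms of time dependence (Cripps et al. 2013) or message delay (Steiner and Stewart 2011). Rospuskova et al. (2026) study it on networks. In all these papers the signal process is given. Jackson et al. (2026) show that uncertainty about message noise can prevent even individual learning, which does not happen here. We are not aware of an earlier result that determines, for general games, what an optimizing party gains by slightly altering the error probabilities.

The contributions of the paper are as follows. All concern Markov states with positive transitions, a small ceiling $\kappa\epsilon$, and the limit of a long observation period.

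(i) We determine the value of disinformation for every finite game and any number of followers (Theorem 1). Suppose that the leader knows his state path, the policies are confusable, and $\kappa$ exceeds a constant. Then he attains the unrestricted design benchmark, except possibly at countably many tolerances. The constant depends neither on $\epsilon$ nor on the game.

(ii) We show that a ratio bounded away from one is necessary (Theorem 2). Below a second constant, also independent of $\epsilon$ and of the game, no scheme has any value, except possibly at finitely many tolerances.

(iii) We draw the consequences for investment. The amount of control that the leader needs has the same order as the background error rate. More background noise between his adversaries can therefore take away his entire gain.

Section 2 formulates the game. Section 3 states the results and gives an example. Section 4 discusses investment, and Section 5 concludes. Proofs are in Appendix A.

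## 2 The Game Setup

### 2.1 Model Assumptions

There is one leader and there are $N\ge2$ followers. We assume the following.

(i) The followers observe the leader for $T$ periods without affecting his state. They then act once, simultaneously. Their rewards may differ.

(ii) The followers know the possible policies of the leader and the scheme by which he distorts reports. They do not know which policy is in use.

(iii) The leader knows his policy and his whole state path when he distorts reports. This is the case if he draws his schedule in advance, or if the followers exchange their logs at the end of the observation period. He also sees which reports have been delivered.

### 2.2 Model Formulation

**States.** The leader's state is $s(t)=(s_1(t),\dots,s_N(t))\in S=S_1\times\dots\times S_N$, where each $S_i$ is finite with at least two elements. His policy $\theta$ is drawn from a finite set $\Theta$, $|\Theta|\ge2$, according to a positive prior $\pi$. Under $\theta$, the path $s=(s(1),\dots,s(T))$ is a Markov chain with transition matrix $P_\theta$. We also write $P_\theta(s)$ for the probability of a path. Throughout the paper, **all initial and transition probabilities are positive, and the matrices $P_\theta$ are distinct.**

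**Reports.** Follower $i$ sees $s_i(t)$ and receives a report $z_i(t)$ of the remaining components $s_{-i}(t)$. His *record* is $y_i=(s_i(t),z_i(t))_{t\le T}\in S^T$. Fix numbers $\sigma_i(x,z)>0$ for $z\ne x$, with $\sum_{z\neq x}\sigma_i(x,z)\le1$. Order the reports by period, and within a period by follower.

A *scheme* is a joint law of the reports given $\theta$ and $s$. It has *floor* $\epsilon>0$ and *ratio* $\kappa\ge1$ if, for every $i$, $t$ and $z\ne s_{-i}(t)$,
$$
\epsilon\,\sigma_i(s_{-i}(t),z)\ \le\ \Pr[z_i(t)=z\mid\theta,s,\text{earlier reports}]\ \le\ \kappa\epsilon\,\sigma_i(s_{-i}(t),z).\tag{1}
$$
Bounds of this kind on conditional probabilities go back to Santha and Vazirani (1986). When $\kappa=1$ the errors are independent given $s$, and we write $Q_i^\epsilon(y\mid s)$ for the law of $y_i$. For $N=2$ this is the channel of Chang et al. (2019).

**The engagement.** Follower $i$ chooses an action from a finite set $A_i$ and receives $r^i(\theta,a)\in[0,1]$. The leader receives $r^L(\theta,a)\in[0,1]$.

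An *information structure* consists of finite type sets $H_i$ and a law $\mu$ on $\Theta\times H_1\times\dots\times H_N$ with marginal $\pi$ on $\Theta$, under which every type has positive probability. A scheme defines an information structure whose types are the records.

We use interim correlated rationalizability with tolerance $\gamma\ge0$ (Dekel et al. 2006, 2007). A *conjecture* of type $h_i$ is a law of $(\theta,h_{-i},a_{-i})$ whose marginal on $(\theta,h_{-i})$ is $\mu(\cdot\mid h_i)$. Put $R_i^0(h_i)=A_i$. An action belongs to $R_i^{k+1}(h_i)$ if no other action gains more than $\gamma$ over it against some conjecture under which $a_j\in R_j^k(h_j)$ for all $j\ne i$.

These sets are nonempty and decrease to limits $R_i(h_i)$. The limits form the largest family of sets in which each action is justified by a conjecture supported on the family. They contain every action used in any Bayes–Nash equilibrium. The leader's guaranteed reward is
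$$
v_\gamma(\mu)=E_\mu\Big[\min\big\{r^L(\theta,a):\ a_i\in R_i(h_i)\text{ for all }i\big\}\Big].
$$
Let $V_T(\epsilon,\kappa,\gamma)$ be the supremum of $v_\gamma$ over all schemes satisfying (1).

**Two benchmarks.** Let $W_0(\gamma)$ be the guaranteed reward when $\theta$ is announced publicly, and let $R_i^\theta$ be the corresponding rationalizable sets.

Call $\mu$ *$\delta$-revealing* if each follower can guess $\theta$ from his type so that all guesses are right with probability at least $1-\delta$. Define
$$
W(\gamma)=\lim_{\delta\downarrow0}\ \sup\{v_\gamma(\mu):\ \mu\text{ is }\delta\text{-revealing}\}.
$$
This is what the leader could guarantee if he could erase the followers' records and replace them with any signals at all, provided that the followers still learn $\theta$. It does not depend on the chains or the channels. The function $W$ is nonincreasing, so it equals its right limit $W(\gamma+)$ at all but countably many $\gamma$.

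## 3 Value of Distorted Information

We measure the value of distorted information by $\lim_T V_T-W_0$, where the limit is taken at fixed $\epsilon$ and $\kappa$. We first record the range in which it can lie.

**Proposition 1.** *There are $\bar\epsilon\in(0,1/4]$ and $I>0$, depending only on the chains, such that for large $T$ every scheme with $\kappa\epsilon\le\bar\epsilon$ is $e^{-2IT}$-revealing. For such $\epsilon$ and $\kappa$, and every $\gamma\ge0$,*
$$
W_0(\gamma)\le\liminf_T V_T(\epsilon,\kappa,\gamma)\le\limsup_T V_T(\epsilon,\kappa,\gamma)\le W(\gamma).
$$

We show that both ends of this range occur, and that the ratio $\kappa$ separates them.

### 3.1 Full Value of Disinformation

**Definition 1.** The policies are *confusable* if there is a transition matrix $P_*$ with positive entries whose stationary law $\nu$ of two consecutive states makes $\sum_{x,x'}\nu(x,x')\log P_\theta(x'\mid x)$ independent of $\theta$.

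In words, some pattern of activity, however unlikely, fits all the policies equally well. Any two policies $\theta,\theta'$ are confusable. Indeed, $\sum\nu\log(P_\theta/P_{\theta'})$ is positive at the stationary pair law of $\theta$ and negative at that of $\theta'$. It therefore vanishes at a mixture of the two, and this mixture is the stationary pair law of a positive chain.

**Theorem 1.** *Assume that the policies are confusable. There is a constant $\kappa_1$, depending only on the chains and on $\sigma$, with the following property. For every finite engagement, every $\gamma\ge0$, and all $\epsilon>0$ and $\kappa\ge\kappa_1$ with $\kappa\epsilon\le\bar\epsilon$,*
$$
W(\gamma+)\le\liminf_T V_T(\epsilon,\kappa,\gamma)\le\limsup_T V_T(\epsilon,\kappa,\gamma)\le W(\gamma).
$$
*In particular, $V_T(\epsilon,\kappa,\gamma)\to W(\gamma)$ for all but countably many $\gamma$.*

The difficulty is one of scale. Condition (1) lets the leader hide a label in each record, but the construction makes the label reliable only up to $e^{-O(\epsilon T)}$. The record carries evidence about $\theta$ of strength $e^{\Omega(T)}$. A label that asks a follower to doubt $\theta$ is therefore dismissed as an accident. Real doubt can be planted only on exponentially rare paths, and these are too far from the typical paths to be mistaken for them.

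The proof has three parts.

(1) On the rare paths that fit all policies equally well, the leader uses labels to reproduce a nearly optimal information structure.

(2) Any such structure can be made to sustain a copy of itself with twice its probability. The few types of the copy who would need real doubt are given labels from the original.

(3) A copy can be passed from one class of paths to an adjacent class, because only one follower sees the component in which the two differ. This costs an exponentially small factor in probability, which repeated doubling restores.

Alternating (2) and (3) carries the structure from the rare paths to all the typical ones.

### 3.2 Zero Value of Distorted Information

Call $\gamma$ *regular* if, when $\theta$ is public, each action in each $R_i^\theta$ has a conjecture supported on the sets $R_j^\theta$ against which every other action gains strictly less than $\gamma$. A tolerance is regular whenever the sets $R_i^\theta$ are the same at some smaller tolerance. These sets increase with $\gamma$, so all but finitely many tolerances are regular.

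**Theorem 2.** *There is a constant $\kappa_0>1$, depending only on the chains and on $\sigma$, such that the following hold whenever $\epsilon>0$, $1\le\kappa\le\kappa_0$ and $\kappa\epsilon\le\bar\epsilon$.*

*(i) Let $0<\eta<1/2$. For all large $T$, every scheme satisfying (1) and every $\theta$ admit sets of records $F_i^\theta$ with $\Pr[y_i\notin F_i^\theta\mid\theta]\le e^{-IT}$ and*
$$
\Pr[\text{the policy is }\theta\text{ and }y_j\in F_j^\theta\text{ for all }j\mid y_i]\ge1-2\eta\qquad\text{for every }y_i\in F_i^\theta .
$$

*(ii) For every finite engagement and every regular $\gamma$, $V_T(\epsilon,\kappa,\gamma)\to W_0(\gamma)$.*

Part (i) says that the policy becomes approximate common knowledge whatever the leader does. Its content is that $\kappa_0$ does not tend to one as $\epsilon\downarrow0$. A follower with an unusual record attributes part of it to noise, and so expects the other records to be less unusual. We show that this effect has strength $e^{\Omega(\epsilon T)}$, whereas the leader can change the relevant probabilities only by $e^{O((\kappa-1)\epsilon T)}$.

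### 3.3 An Example

**Example 1.** (*Coordinated Attack.*) There are two followers, and the leader's policy is either weak or strong. Holding back pays 0. Attacking costs follower $i$ an amount $c_i\in(0,1)$, and earns him 1 if both attack and the policy is weak. (An affine rescaling puts these rewards in $[0,1]$.) The leader receives 0 after a successful attack and 1 otherwise. Assume $c_1+c_2>1$.

If the policy is publicly known to be weak, then attacking together and holding back together are both strict equilibria. If it is strong, holding back is strictly dominant. Hence $\gamma=0$ is regular and $W_0(0)=\pi(\text{strong})$.

A chain in the style of Rubinstein (1989) shows that $W(0+)=1$. Choose $b_i\in(0,c_i)$ with $b_1+b_2=1$. Take outcomes $0,1,\dots,k$, with weights proportional to $b_1$ at odd outcomes and $b_2$ at even ones. The policy is strong at outcome 0 and weak at the others. Scale the weights so that the weak outcomes have total probability $\pi(\text{weak})$. With the remaining probability, announce that the policy is strong.

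Follower 1 cannot distinguish 0 from 1, 2 from 3, and so on. Follower 2 cannot distinguish 1 from 2, 3 from 4, and so on. In each of his pairs, follower $i$ gives the higher outcome probability $b_i<c_i$. An attack fails at outcome 0. By induction, attacking is eliminated for every type, at every sufficiently small tolerance, uniformly in $k$. The structure is $O(1/k)$-revealing.

For $\kappa\epsilon\le\bar\epsilon$, the theorems now give
$$
\lim_T V_T(\epsilon,\kappa,0)=\begin{cases}\pi(\text{strong})&\text{if }\kappa\le\kappa_0,\\[2pt] 1&\text{if }\kappa\ge\kappa_1.\end{cases}
$$
The same limits hold if the leader evaluates a scheme by its worst Bayes–Nash equilibrium. Equilibrium actions are rationalizable, which gives both lower bounds. For $\kappa\le\kappa_0$, require the followers to attack on $F_i^{\text{weak}}$ and take an equilibrium of the remaining finite game. For small $\eta$, Theorem 2(i) makes the required attacks best replies.

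## 4 Discussion

Write $\Delta=(\kappa-1)\epsilon$ for the additional error rate that the leader controls. Under the hypotheses of the two theorems, and outside the exceptional tolerances, an investment $\Delta\le(\kappa_0-1)\epsilon$ buys nothing. An investment $\Delta\ge(\kappa_1-1)\epsilon$ buys the whole of $W-W_0$. Further investment adds nothing as long as $\epsilon+\Delta\le\bar\epsilon$. Whenever $W>W_0$, the necessary investment thus has the order of the background error rate. Cleaner channels are cheaper to attack.

It follows that worse communication between adversaries can hurt a leader even when he uses his resources optimally. In Example 1, fix a small $\Delta$. Raising the background rate from $\Delta/(\kappa_1-1)$ to $\Delta/(\kappa_0-1)$ lowers the leader's limiting reward from 1 to $\pi(\text{strong})$. An investment in indiscriminate jamming can cancel an investment in deliberate manipulation.

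The gain in Theorem 1 does not come from misleading anyone about the policy. The followers know the scheme, update correctly, and almost always identify $\theta$. In Example 1, both are nearly certain that the leader is weak, and neither attacks. Measuring a campaign by how wrong its targets are about the facts would miss its entire value here.

## 5 Conclusions and Future Research Directions

For followers who observe a positive Markov chain and then act once, we have separated misinformation from disinformation. Small error rates that the leader can vary only slightly have no lasting value. If the policies are confusable, small error rates that he can vary by a large constant factor attain the design benchmark. Both statements exclude the exceptional tolerances described in Section 3.

Several questions remain open. Our constants are far apart, and we do not know whether there is a single critical ratio. The results are asymptotic in $T$, and the construction needs many errors to occur. We do not know what replaces $W$ for three or more policies that are not confusable. Theorem 1 uses the leader's knowledge of his whole path, and it would be useful to know what a leader who sees only the past can achieve. Theorem 2 already covers that leader. Finally, in the model of Chang et al. (2019) the followers act in every period and influence the state, which we have not allowed.

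## Appendix A: Technical Appendices

Let $p\in(0,1/2]$ be a lower bound on all $\sigma_i(x,z)$ and on all initial and transition probabilities, including those of $P_*$ when it is used. Stationary probabilities are then also at least $p$. Put $K=p^{-2}$. Let $d(s,s')$ be the number of periods in which two elements of $S^T$ differ. Changing one period alters at most two factors of a path probability, so
$$
P_\theta(s)\le K^{d(s,s')}P_\theta(s').\tag{2}
$$
The same bound holds for $\bar P=\max_\theta P_\theta$, for the stationary versions of the chains, and for mixtures of them.

### A.1 Preliminaries

**Lemma 1.** *Let $\mu$ be $\delta$-revealing. Let $E$ be an event on which the policy is $\theta$, and suppose that $\mu(\text{policy }\theta,\text{ not }E)\le\xi$. Then, for each $i$ and $\eta>0$,*
$$
\mu\big(\text{policy }\theta,\ \mu(E\mid h_i)<1-\eta\big)\le\delta+(\delta+\xi)/\eta .
$$

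PROOF OF LEMMA 1. Let $G$ be the event that follower $i$ guesses $\theta$ and $\mu(E\mid h_i)<1-\eta$. Then $\eta\,\mu(G)\le\mu(G\setminus E)\le\delta+\xi$. The event in the statement implies either $G$ or a wrong guess. ∎

**Lemma 2.** *Let $R_i$ be the rationalizable sets of one information structure at tolerance $\gamma$. Let $\bar R_i^k$ be the round-$k$ sets of a second structure at tolerance $\gamma'>\gamma$. Let $y_i$ and $h_i$ be types in the first and second structure. Suppose that their posteriors can be coupled so that, with probability at least $1-(\gamma'-\gamma)/2$, the two policies agree and $R_j(y_j)\subseteq\bar R_j^k(h_j)$ for all $j\ne i$. Then $R_i(y_i)\subseteq\bar R_i^{k+1}(h_i)$.*

PROOF OF LEMMA 2. Take $a_i\in R_i(y_i)$, and draw $a_{-i}$ from a conjecture that justifies it. Keep these actions on the event in the statement. Elsewhere, replace them by arbitrary members of the sets $\bar R_j^k(h_j)$. This defines a conjecture for $h_i$. Reward differences lie in $[-1,1]$, so the expected gain of any other action increases by at most $\gamma'-\gamma$. ∎

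PROOF OF PROPOSITION 1. Let each follower guess the policy whose stationary pair law is nearest to the empirical law of consecutive pairs in his record. The stationary pair laws are distinct. Under $\theta$, the empirical pair law of $s$ is within any fixed distance of the stationary one, except with exponentially small probability (Dembo and Zeitouni 1998, Section 3.1).

By (1), the number of wrong reports in a record is stochastically dominated by a binomial variable with parameters $T$ and $\bar\epsilon$. It is thus at most $2\bar\epsilon T$, except with exponentially small probability. Each wrong report changes at most two pairs. A sufficiently small $\bar\epsilon$ therefore gives the first claim, and the upper bound follows from the definition of $W$.

For the lower bound, consider the game in which $\theta$ is public. Its sets of conjectures are compact and its elimination ends after finitely many rounds. Hence there is $\gamma'>\gamma$ at which all rounds are the same as at $\gamma$. Put $\eta=(\gamma'-\gamma)/2$.

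In a $\delta$-revealing structure, let $E_i^0=H_i$. Let $E_i^{k+1}$ consist of the types that give probability at least $1-\eta$ to the event that the policy is $\theta$ and $h_j\in E_j^k$ for all $j\ne i$. By Lemma 2 and induction, the rationalizable actions of a type in $E_i^k$ survive $k$ rounds of the public game. By Lemma 1 and induction, $\mu(h_i\in E_i^k\mid\theta)\to1$ as $\delta\to0$, for each fixed $k$ and uniformly in $\mu$. Thus $v_\gamma(\mu)\ge W_0(\gamma)-o(1)$. ∎

### A.2 Proof of Theorem 1

In the next two lemmas, $\alpha\in(0,1/4]$ and $\lambda>0$ are fixed, $T\to\infty$, and $n=\alpha T$. The constants $C_0,C_1,C_2$ depend only on $p$ and $|S|$. In particular, they do not depend on $\alpha$ or $\lambda$.

**Labels.** We hide labels by a form of quantization index modulation (Chen and Wornell 2001).

**Lemma 3.** *Let $u=\lfloor\sqrt T\rfloor$ and $C_0=2+2\log(4/p)$. For large $T$ and each follower $i$, there are at least $e^{u/8}$ sets $\Gamma_\ell\subseteq S^T$, at mutual distance at least $n/8$, such that $Q_i^\alpha(\Gamma_\ell\mid s)\ge e^{-C_0n}$ for all $\ell$ and $s$.*

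PROOF OF LEMMA 3. By Hoeffding's inequality, a Hamming ball of radius $u/4$ in $\{0,1\}^u$ has at most $2^ue^{-u/8}$ points. Greedy selection gives at least $e^{u/8}$ words $\ell$ at mutual distance at least $u/4$.

Divide the first $u^2$ periods into $u$ segments of length $u$. Put $g=\lfloor\alpha u\rfloor$, and single out one possible value of a report. Let $\Gamma_\ell$ consist of the records in which, for each $j$, the number of reports with that value in segment $j$ is congruent to $g\ell_j$ modulo $2g$. Two such sets are at distance at least $gu/4\ge n/8$.

In each segment of $s$, either the periods with the chosen value or the periods without it number at least $u/2$. The congruence can be met by making exactly $k$ errors that move a period out of this larger group, for some $k<2g\le2\alpha u\le u/2$, and no other errors. This has probability at least
$$
\Big(\frac u{2k}\Big)^k(\alpha p)^k(1-\alpha)^u\ge(p/4)^{2\alpha u}e^{-2\alpha u},
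$$
where the first two factors are 1 if $k=0$. Multiply over the segments. ∎

To *send label $\ell$* to follower $i$ is to draw his record from the law $Q_{i,\ell}(y\mid s)$ proportional to $Q_i^\alpha(y\mid s)e^{-\lambda d(y,\Gamma_\ell)}$. By Lemma 3, the normalizing constant lies in $[e^{-C_0n},1]$. Hence
$$
Q_i^\alpha(y\mid s)\,e^{-\lambda d(y,\Gamma_\ell)}\le Q_{i,\ell}(y\mid s)\le e^{C_0n}\,Q_i^\alpha(y\mid s)\,e^{-\lambda d(y,\Gamma_\ell)}.\tag{3}
$$

**Classes.** Put $L=\lceil1/\alpha\rceil$. Cut each path into $m=\lfloor T/L\rfloor\le n$ blocks of length $L$ and a remainder. Two paths are in the same *class* if they differ by a permutation of the $m$ blocks. A class is determined by its vector of block counts and its remainder, so the number of classes is polynomial in $T$.

Two classes are *adjacent through follower $e$* if they contain paths that differ only in component $e$ of one period. By permuting blocks, every path in either class then has such a neighbor in the other.

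Let $q_\theta$ and $q_*$ be the laws of $L$ consecutive states under the stationary chains $P_\theta$ and $P_*$. Let $U_\theta$ be the set of classes whose count vector is within $\ell^1$-distance $T^{3/4}$ of the segment from $mq_*$ to $mq_\theta$. Fix a class $\tau_0$ whose counts are a rounding of $mq_*$. It belongs to every $U_\theta$. Let $\mathcal T_\theta$ be a spanning tree, rooted at $\tau_0$, of the component of $\tau_0$ in the adjacency graph on $U_\theta$.

Two classes whose counts are at distance $k$ are joined by at most $NL(k+1)$ adjacent steps, each changing the counts by at most 2. Following the segment, we see that for large $T$ the tree $\mathcal T_\theta$ contains every class with counts within $T^{2/3}$ of $mq_\theta$. Under $\theta$, the counts have mean $mq_\theta+O(1)$ and variance $O(T)$. Also $q_\theta\ne q_*$, because the stationary pair law of $\theta$ does not satisfy Definition 1. Therefore
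$$
P_\theta\big(\text{the class of }s\text{ lies in }\mathcal T_\theta\setminus\{\tau_0\}\big)\to1.\tag{4}
$$

Put $\rho=(C_0+3)n$ and $C_1=(C_0+3)\log K+C_0+2$, and define
$$
\phi_{i,\tau}(y)=\sum_{s\in\tau:\ d(s,y)\le\rho}Q_i^\alpha(y\mid s).
$$
Say that a record $y$ of follower $i$ *fits* $(\tau,\ell)$ if
$$
\phi_{i,\tau}(y)\ge e^{-C_1n}\qquad\text{and}\qquad\lambda\,d(y,\Gamma_\ell)\le(C_0+1)n .
$$

**Lemma 4.** *There is a constant $C_2$ such that the following hold for large $T$, uniformly in $i$, $\ell$, $\theta$ and $\tau\in U_\theta$.*

*(a) Let $s$ lie in $\tau$, or in a class adjacent to $\tau$ through a follower other than $i$. A record drawn from $Q_{i,\ell}(\cdot\mid s)$ fits $(\tau,\ell)$ with probability $1-o(1)$, uniformly in $s$.*

*(b) If $y$ fits $(\tau,\ell)$, then $\sum_{s\in\tau}P_\theta(s)Q_{i,\ell}(y\mid s)\ge e^{-C_2n}\bar P(y)$. For $\tau=\tau_0$, this also holds with $\min_{\theta'}P_{\theta'}(s)$ in place of $P_\theta(s)$.*

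*(c) If $y$ fits $(\tau,\ell)$, then for every $\theta'$,*
$$
\sum_sP_{\theta'}(s)Q_{i,\ell}(y\mid s)\le e^{C_2n}\bar P(y),\qquad
\sum_sP_{\theta'}(s)\max_{\ell'\ne\ell}Q_{i,\ell'}(y\mid s)\le e^{(C_2-\lambda/8)n}\bar P(y).
$$

PROOF OF LEMMA 4. (a) First let $s\in\tau$ and draw $y$ from $Q_i^\alpha(\cdot\mid s)$. Since $E[e^{d(s,y)}]\le e^{2n}$, the probability that $d(s,y)>\rho$ is at most $e^{-(C_0+1)n}$.

Choose a mixture $q$ of $q_*$ and $q_\theta$ such that the counts of $\tau$ are within $T^{3/4}$ of $mq$. Let $\hat q$ be the law of $m$ independent blocks with law $q$, followed by a uniform remainder. An empirical law $q'$ of the blocks has probability at least $(m+1)^{-|S|^L}e^{-mD(q'\|q)}$, where $D$ is relative entropy (Dembo and Zeitouni 1998, Lemma 2.1.9). Thus $\hat q(\tau)\ge e^{-o(T)}\ge e^{-n}$.

The law $\hat q$ is constant on $\tau$ and satisfies (2). Every $y$ within distance $\rho$ of $\tau$ therefore has $\hat q(y)\ge K^{-\rho}e^{-n}/|\tau|$. So there are at most $K^\rho e^n|\tau|$ such $y$.

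Block permutations preserve $Q_i^\alpha$, $d$ and $\tau$. Hence the probability that $d(s,y)\le\rho$ and $\phi_{i,\tau}(y)<e^{-C_1n}$ is the same for all $s\in\tau$. Averaging over $s$ shows that it equals
$$
\frac1{|\tau|}\sum_{y:\ \phi_{i,\tau}(y)<e^{-C_1n}}\phi_{i,\tau}(y)\le K^\rho e^ne^{-C_1n}=e^{-(C_0+1)n}.
$$
The first condition for fitting thus fails with $Q_i^\alpha$-probability at most $2e^{-(C_0+1)n}$.

Changing $s$ in one period, in a component other than $i$, multiplies each $Q_i^\alpha(y\mid s)$ by at most $1/(\alpha p)$. So in both cases of (a), by (3), the first condition fails under $Q_{i,\ell}$ with probability at most $2e^{-n}/(\alpha p)$. Again by (3), the second fails with probability at most $e^{-n}$.

(b) For $s\in\tau$, write $\log(P_\theta(s)/P_{\theta'}(s))$ as a sum over periods. All but at most $m+L$ terms come from transitions inside blocks, and each term is at most $\log(1/p)$ in absolute value. The sum of the inside terms is linear in the block counts. It is zero at $mq_*$, by Definition 1, and nonnegative at $mq_\theta$. It is therefore at least $-o(T)$ on $U_\theta$. Consequently $P_\theta(s)\ge K^{-n}\bar P(s)$ for large $T$. On $\tau_0$ this holds for all $\theta$ at once.

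If $d(s,y)\le\rho$, then $\bar P(s)\ge K^{-\rho}\bar P(y)$. By (3) and the definition of fitting, the sum in (b) is at least $K^{-n-\rho}e^{-(C_0+1+C_1)n}\bar P(y)$.

(c) By (2),
$$
\sum_sP_{\theta'}(s)Q_i^\alpha(y\mid s)\le\bar P(y)(1+K|S|\alpha)^T\le e^{K|S|n}\bar P(y).
$$
For $\ell'\ne\ell$, Lemma 3 gives $\lambda\,d(y,\Gamma_{\ell'})\ge\lambda n/8-(C_0+1)n$. Now apply (3). Parts (b) and (c) hold with $C_2=2C_0+1+C_1+(C_0+4)\log K+K|S|$. ∎

PROOF OF THEOREM 1. The upper bound is in Proposition 1. Fix $\gamma'\in(\gamma,\gamma+1)$. We show that $\liminf_TV_T\ge W(\gamma')$.

*Step 1: Choose the constants.* Put
$$
M=2C_2+1,\qquad\lambda=16M,\qquad\kappa_1=4e^{2\lambda},\qquad\alpha=2e^\lambda\epsilon .
$$
Then $\alpha\le\kappa_1\epsilon\le1/4$. The leader will draw a label for each follower from a law that depends on $(\theta,s)$, and will then send the labels independently.

Every scheme of this form satisfies (1). To see this, condition on $\theta$, $s$, the labels and all other reports. Changing one report changes $d(y,\Gamma_\ell)$ by at most one. Abbreviating $\sigma=\sigma_i(s_{-i}(t),z)$, the odds of a wrong value $z$ against the correct value therefore lie between $e^{-\lambda}\alpha\sigma=2\epsilon\sigma$ and $2e^\lambda\alpha\sigma=\kappa_1\epsilon\sigma$. The correct value then has probability between $1/2$ and 1, so $z$ has probability between $\epsilon\sigma$ and $\kappa_1\epsilon\sigma$. Averaging over the labels and the later reports gives (1).

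*Step 2: Choose the structure to be copied.* Put $\eta=(\gamma'-\gamma)/6$. Take a sequence of $\delta$-revealing structures $\mu$ with $\delta\to0$ and $v_{\gamma'}(\mu)\to W(\gamma')$. Write $\bar R_i^k$ and $\bar R_i$ for their sets at tolerance $\gamma'$. Pass to a subsequence along which $\mu(\bar R_i(h_i)=R\mid\theta)$ converges for every $i$, $\theta$ and $R\subseteq A_i$. Let $2c$ be the smallest positive limit.

Call a type $h_i$ *$\theta$-frequent* if the limit for $R=\bar R_i(h_i)$ is positive. Call it *$\theta$-inner* if it is $\theta$-frequent and gives probability at least $1-\eta$ to the event that the policy is $\theta$ and all types are $\theta$-frequent.

Given $\theta$, all types are $\theta$-frequent with probability tending to one. By Lemma 1,
$$
\xi=\max_\theta\mu(\text{some type is not }\theta\text{-inner}\mid\theta)\to0 .
$$
Fix a structure $\mu$ so far along the sequence that $2\xi/c\le\eta$ and, for every $(i,\theta,R)$ with a positive limit,
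$$
\mu\big(h_i\text{ is }\theta\text{-inner and }\bar R_i(h_i)=R\ \big|\ \theta\big)\ge c.\tag{5}
$$
This $\mu$ stays fixed as $T\to\infty$.

*Step 3: Define the scheme.* Let $J$ be the least integer with $2^{-J}\le e^{-Mn}$. Given $\theta$ and a path $s$ in class $\tau$, the leader first selects a *copy* of $\mu$.

- If $\tau=\tau_0$, he selects the *root copy* with probability $\min_{\theta'}P_{\theta'}(s)/P_\theta(s)$. This copy is shared by all policies.
- If $\tau\in\mathcal T_\theta\setminus\{\tau_0\}$, he selects one of $J+1$ copies reserved for $(\theta,\tau)$. Copy 0 has probability $2^{-J}$, and copy $j\in\{1,\dots,J\}$ has probability $2^{j-1-J}$. These *weights* sum to one.
- If no copy is selected, every follower is sent a blank label.

Having selected a copy, he draws a type profile $h$ from $\mu(\cdot\mid\theta)$. The *native label* of type $h_i$ in that copy is the pair (copy, $h_i$). In the root copy, every follower is sent his native label.

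In the other copies, let $e$ be the follower through whom $\tau$ is adjacent to its parent in $\mathcal T_\theta$. Labels are assigned as follows.

- In copy 0, follower $e$ is sent his native label if his type is $\theta$-inner. Each other follower is sent a *borrowed* label if his type is $\theta$-frequent.
- In copies $1,\dots,J$, a follower is sent his native label if his type is $\theta$-inner. He is sent a borrowed label if his type is $\theta$-frequent but not $\theta$-inner.
- In all remaining cases, the follower is sent the blank label.

To borrow a label for $h_i$, the leader draws a type $h_i'$ from $\mu(\cdot\mid\theta)$, conditioned on being $\theta$-inner with $\bar R_i(h_i')=\bar R_i(h_i)$. He sends the native label of $h_i'$ in a *lending* copy, which is determined as follows.

- For copy $j\ge2$, the lender is copy $j-1$.
- For follower $e$ in copy 1, the lender is copy 0.
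- For the other followers in copies 0 and 1, the lender is copy $J$ of the parent class in $\mathcal T_\theta$. If the parent is $\tau_0$, it is the root copy.

There are polynomially many labels, so Lemma 3 supplies enough sets $\Gamma_\ell$. Each nonblank label $\ell$ is native to one copy, whose class we denote by $\tau(\ell)$. Say that a record *fits $\ell$* if it fits $(\tau(\ell),\ell)$.

Whenever follower $i$ is sent $\ell$, the true class is either $\tau(\ell)$ or adjacent to it through another follower. Lemma 4(a) therefore gives the following fact.

> (F) Given $\theta$, $s$, the copy, the profile, the labels and the other followers' records, a follower who is sent a nonblank label has a record that fits it with probability $1-o(1)$, uniformly.

*Step 4: Compute the beliefs.* Let $\ell$ be the native label of $h_i$ in a copy of weight $w$, where we put $w=1$ for the root copy. Let $y$ be any record of follower $i$ that fits $\ell$. Let $c'$ be the smallest positive value of $\mu(\theta,h_j)$ over all policies, followers and types. We compare three ways in which $y$ can arise.

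By Lemma 4(b), the probability that his record is $y$, his label is $\ell$, and the class is $\tau(\ell)$ is at least $c'we^{-C_2n}\bar P(y)$.

By Lemma 4(c), the probability that his record is $y$ and his label is not $\ell$ is at most $e^{(C_2-2M)n}\bar P(y)$. Since $w\ge e^{-Mn}/2$, this is at most $(2/c')e^{-n}$ times the first probability.

The label $\ell$ is sent in another class only if its copy is the root copy or a copy numbered $J$. In that case $w\ge1/2$. Given any policy and any path in another class, it is sent with probability at most $2e^{-Mn}$. By Lemma 4(c), the probability that $y$ arises in this way is at most $2e^{(C_2-M)n}\bar P(y)$. This is at most $(4/c')e^{-n}$ times the first probability.

Hence, given $y$, the label is $\ell$ and the class is $\tau(\ell)$ with probability $1-o(1)$, uniformly. Condition on this event.

For the root copy, the joint probability of $\theta$, $h$, $s$ and $y$ is
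$$
\mu(\theta,h)\,\min_{\theta'}P_{\theta'}(s)\,Q_{i,\ell}(y\mid s).
$$
So the posterior of $(\theta,h_{-i})$ is exactly $\mu(\cdot\mid h_i)$.

For any other copy, the policy is the $\theta$ for which that copy is reserved. The choice of copy, profile and labels depends on $s$ only through its class, so $y$ gives no further information about that choice. The label $\ell$ is sent natively with probability $w\,\mu(h_i\mid\theta)$. Within the class it is borrowed by at most one copy, whose weight is at most $2w$. By (5), this happens with probability at most $2w\xi\,\mu(h_i\mid\theta)/c$. Thus $\ell$ was sent natively with posterior probability at least $1-\eta$, and in that case $h_{-i}$ has law $\mu(\cdot\mid\theta,h_i)$.

*Step 5: Bound the rationalizable actions.* Write $R_i$ for the rationalizable sets of the scheme at tolerance $\gamma$. We claim that
$$
R_i(y)\subseteq\bar R_i(h_i)\quad\text{whenever }y\text{ fits a native label of }h_i\text{ used by the scheme}.\tag{6}
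$$
Order the copies with the root first, parent classes before their children, and copies within a class by number. Every lender then precedes its borrowers. Assume (6) for all earlier copies. For the present copy we prove $R_i(y)\subseteq\bar R_i^k(h_i)$ by induction on $k$, simultaneously for all its native labels and all records that fit them. The case $k=0$ is trivial.

Suppose that the copy is not the root. Its native labels belong to $\theta$-inner types. By Step 4 and the definition of a $\theta$-inner type, we can couple the posterior of $y$ with $\mu(\cdot\mid h_i)$ so that, with probability at least $1-2\eta-o(1)$, all of the following hold:

- the present copy was selected;
- the policy and the drawn profile agree with the draw from $\mu(\cdot\mid h_i)$;
- all types in that profile are $\theta$-frequent.

On this event, each follower $j\ne i$ was sent a nonblank label. By (F), all their records fit their labels, except with probability $o(1)$.

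If the label of $j$ is native, the induction on $k$ gives $R_j(y_j)\subseteq\bar R_j^k(h_j)$. If it is borrowed, (6) for the lender gives
$$
R_j(y_j)\subseteq\bar R_j(h_j')=\bar R_j(h_j)\subseteq\bar R_j^k(h_j).
$$
For large $T$, the exceptional probability is at most $3\eta=(\gamma'-\gamma)/2$. Lemma 2 now gives $R_i(y)\subseteq\bar R_i^{k+1}(h_i)$.

For the root copy the same argument applies. There all labels are native, and the coupling fails with probability $o(1)$. This proves (6). The same tolerances are used for every copy and all estimates are uniform, so no error accumulates along the trees.

*Step 6: Evaluate the reward.* By (4), a copy numbered at least 1 is selected with probability $1-o(1)$. Its profile $h$ has law $\mu(\cdot\mid\theta)$. With probability at least $1-\xi-o(1)$, all types are $\theta$-inner and all records fit their native labels. On this event (6) applies to every follower. The scheme therefore guarantees at least $v_{\gamma'}(\mu)-\xi-o(1)$.

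Let $T\to\infty$, then move along the sequence of Step 2, and finally let $\gamma'\downarrow\gamma$. ∎

### A.3 Proof of Theorem 2

Fix $\theta$. Let $\mathbb P^x$ be the law of the path and the records under $\theta$ and the memoryless channels $Q_i^x$. Let $\mathbb P'$ be their law under $\theta$ and a scheme satisfying (1). Take $I$ from Proposition 1.

The next lemma is a set-expansion inequality of the kind introduced by Ahlswede and Gács (1976). Its proof uses the standard tensorization of relative entropy; see Caputo and Parisi (2021) for general results on spin systems. We prove it directly because we need the exponent to be linear in $x$.

**Lemma 5.** *There is $c\in(0,1)$, depending only on the chains and on $\sigma$, with the following property. Let $0<x\le1/2$ and $i\ne j$. If the event $G$ depends only on $y_i$ and the event $G'$ only on $y_j$, then*
$$
\mathbb P^x(G\cap G')\le\big(e^{IT/4}\,\mathbb P^x(G')\big)^{cx/2}\sqrt{\mathbb P^x(G)\,\mathbb P^x(G')}.
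$$

PROOF OF LEMMA 5. For this proof, choose a block length $L$ with $p^{1/L}\ge e^{-I/4}$. Let $\omega$ list the states at periods $L,2L,\dots$. Every value of $\omega$ has probability at least $e^{-IT/4}$. Given $\omega$, the successive blocks of $L$ periods, including a shorter final block, are independent.

Consider one block. Let $P$ be the conditional law of the two records on it, and let $X$ be the set of its state paths that agree with $\omega$. Each path in $X$ has conditional probability at least $p^L$.

Form a bipartite graph on the possible values of the two records. Join two values if they can arise together from a path in $X$ with at most one wrong report. Each edge has $P$-probability at least $b=p^{L+1}4^{-L}x$.

Equal paths in $X$ are joined. So are paths in $X$ that differ in one component of one period, because at least one of the two followers does not observe that component. Every possible record is joined to a path in $X$. Hence any two values of $y_i$ are connected by at most $\Lambda=2NL+4$ edges.

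Let $fP$ be a probability law, and let $f_i,f_j$ be the densities of its marginals with respect to those of $P$. Write $D,D_i,D_j$ for the corresponding relative entropies, and put $\mathcal E=(D-D_i)+(D-D_j)$. Relative entropy dominates squared Hellinger distance, so
$$
D-D_i=D(fP\,\|\,f_iP)\ge E_P\big(\sqrt f-\sqrt{f_i}\big)^2,
$$
and likewise for $j$. Thus $E_P(\sqrt{f_i}-\sqrt{f_j})^2\le2\mathcal E$.

Across each edge, $\sqrt{f_i}$ and $\sqrt{f_j}$ therefore differ by at most $\sqrt{2\mathcal E/b}$. Since $f_i$ has mean one, $|\sqrt{f_i}-1|\le\Lambda\sqrt{2\mathcal E/b}$ everywhere. Using $E_P(\sqrt{f_i}+1)^2\le4$, we obtain
$$
D\le D_i+\mathcal E\le E_P(f_i-1)^2+\mathcal E\le9\Lambda^2\mathcal E/b .
$$
With $c=p^{L+1}4^{-L}/(9\Lambda^2)$, this reads
$$
D_i+D_j\le(2-cx)D.\tag{7}
$$

Inequality (7) extends to the product of the blocks. Expand each relative entropy by the chain rule. By convexity, the terms for $D_i$ and $D_j$ can only increase when we condition on the past of both records. Then apply (7) to each block.

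If $\mathbb P^x(G\cap G'\mid\omega)>0$, apply the result to the law conditioned on $G\cap G'$. For this law, $D=-\log\mathbb P^x(G\cap G'\mid\omega)$, $D_i\ge-\log\mathbb P^x(G\mid\omega)$ and $D_j\ge-\log\mathbb P^x(G'\mid\omega)$. Hence, in all cases,
$$
\mathbb P^x(G\cap G'\mid\omega)^2\le\mathbb P^x(G\mid\omega)\,\mathbb P^x(G'\mid\omega)\,\mathbb P^x(G\cap G'\mid\omega)^{cx}.
$$
The last probability is at most $e^{IT/4}\mathbb P^x(G')$. Take square roots, average over $\omega$, and use the Cauchy–Schwarz inequality. ∎

PROOF OF THEOREM 2. Put $C=2N+2|S|K$ and $\kappa_0=1+cI/(16C)$, with $c$ from Lemma 5. Write $\Delta=(\kappa-1)\epsilon$, so that $C\Delta\le c\epsilon I/16$.

*Step 1: Compare the scheme with misinformation.* Compare the $NT$ conditional probabilities of the reports one at a time. Wrong reports are covered by (1). The probability of a correct report lies between its values at rates $\kappa\epsilon$ and $\epsilon$, whose ratio is at most $e^{2\Delta}$. Hence
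$$
e^{-2N\Delta T}\,\mathbb P^\epsilon\le\mathbb P'\le e^{2N\Delta T}\,\mathbb P^{\kappa\epsilon}.\tag{8}
$$

Fix a record $y$ of follower $i$. If $s(t)\ne y(t)$, compare $s$ with the path in which $s(t)$ is replaced by $y(t)$. By (2), this gives $\mathbb P^x(s(t)\ne y(t)\mid y_i=y)\le2|S|Kx$. Therefore
$$
\frac{d}{dx}\log\mathbb P^x(y_i=y)\le\frac1x\sum_t\mathbb P^x(s(t)\ne y(t)\mid y_i=y)\le2|S|KT .
$$
Together with (8), this shows that $\mathbb P^{\kappa\epsilon}(G)\le e^{C\Delta T}\mathbb P'(G)$ for every event $G$ that depends on a single record.

Now let $G,G'$ be as in Lemma 5, with $\mathbb P'(G')\le e^{-IT}$. Then $\mathbb P^{\kappa\epsilon}(G')\le e^{-3IT/4}$. Lemma 5 and (8) give
$$
\mathbb P'(G\cap G')\le e^{2C\Delta T-c\epsilon IT/4}\sqrt{\mathbb P'(G)\mathbb P'(G')}\le e^{-c\epsilon IT/8}\sqrt{\mathbb P'(G)\mathbb P'(G')}.\tag{9}
$$

*Step 2: Show that doubt does not spread.* Let $B_i^0$ be the set of records of follower $i$ that give $\theta$ posterior probability less than $1-\eta$. By Proposition 1 and Lemma 1, $\mathbb P'(y_i\in B_i^0)\le e^{-IT}/2$ for large $T$. Define
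$$
G_i^k=\big\{y:\ \mathbb P'(y_j\in B_j^k\text{ for some }j\ne i\mid y_i=y)>\eta\big\},\qquad B_i^{k+1}=B_i^0\cup G_i^k .
$$
The sets $B_i^k$ increase with $k$. Suppose that each $B_j^k$ has $\mathbb P'$-probability at most $e^{-IT}$. By (9),
$$
\eta\,\mathbb P'(y_i\in G_i^k)\le Ne^{-c\epsilon IT/8}\sqrt{\mathbb P'(y_i\in G_i^k)\,e^{-IT}} .
$$
Hence
$$
\mathbb P'(y_i\in G_i^k)\le(N/\eta)^2e^{-c\epsilon IT/4}e^{-IT}\le e^{-IT}/2
$$
for large $T$, uniformly in $k$ and in the scheme. By induction, every $B_i^k$ has probability at most $e^{-IT}$.

The sets stabilize after finitely many steps. Let $F_i^\theta$ be the complement of the final set. A record in $F_i^\theta$ gives $\theta$ probability at least $1-\eta$. Given $\theta$, it gives probability at least $1-\eta$ to the event that $y_j\in F_j^\theta$ for all $j$. This proves (i).

*Step 3: Evaluate the reward.* Let $\gamma$ be regular. For each record in $F_i^\theta$, add the actions in $R_i^\theta$ to its rationalizable set. To justify an added action, use its conjecture from the public game whenever the policy is $\theta$ and all records lie in the sets $F_j^\theta$. Use arbitrary rationalizable actions otherwise.

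The expected gain of any other action changes by at most $4\eta$. For small $\eta$ it remains below $\gamma$, by regularity. The enlarged family thus justifies all its actions, and so it is contained in the rationalizable family.

Given $\theta$, every profile in $\prod_iR_i^\theta$ is therefore rationalizable with probability at least $1-Ne^{-IT}$. It follows that $V_T\le W_0(\gamma)+Ne^{-IT}$ for large $T$. Proposition 1 gives the matching lower bound. ∎
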